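\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\H{\mathrm{H}}
\def\I{\mathrm{I}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\prox{\mathrm{prox}}
\def\eps{\varepsilon}

\title{On the cycles of a Forward-Backward algorithm for the proximal operator of the sum of two convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adly, Bourdin and Caubet proposed the iteration $y_{k+1}=\prox_f(x-\nabla g(y_k))$ for computing $\prox_{f+g}(x)$ in a Hilbert space, and left its convergence open. When $\nabla g$ is $L$-Lipschitz, the iteration is a contraction if $L<1$. We determine how it can fail for larger~$L$. For even $n$ and in dimension at least four, we prove that some convex functions $f$ and $g$ produce a cycle of minimal period $n$ if and only if $L\geq 1+\sin(2\pi/n)$. For even $n\geq4$, this is also the exact threshold from which two steps of the iteration can reproduce, in twice the dimension, any nonexpansive self-map $S$ of a bounded set such that $\I-S$ is $2\sin(2\pi/n)$-Lipschitz. For every $L>1$, any Lipschitz self-map of a bounded set can be reproduced with more steps, so that the iteration can be chaotic in the plane. We prove corresponding results for the classical Forward-Backward algorithm with any step size beyond the usual stability limit. Finally, the threshold for period three is $L=3$. For odd periods $n\geq5$ we only show that the threshold exceeds $1$ by a quantity of order $1/n$.
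\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

The proximal operator of J.-J.~Moreau \cite{moreau65} is often available for two convex functions $f$ and $g$ separately, but not for their sum. One then has to compute $\prox_{f+g}$ by an iterative method. This paper studies the limits of one of the simplest such methods. The notations used in this introduction are collected in Section~\ref{secnot}.

\paragraph{\textbf{Motivations from a convergence question.}}
Let $\H$ be a real Hilbert space, let $x\in\H$, and let $f$, $g\in\Gamma_0(\H)$ with $g$ differentiable. From their decomposition formula for $\prox_{f+g}$, S.~Adly, L.~Bourdin and F.~Caubet deduce in \cite[Section~4.1]{ABC} that $\prox_{f+g}(x)$ is the unique fixed point of the iteration
\begin{equation}\tag{$\mathcal{A}_2$}\label{algo}
y_0\in\H,\qquad y_{k+1}=\prox_f\big(x-\nabla g(y_k)\big).
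\end{equation}
We keep their label for this algorithm. They leave its convergence, under suitable assumptions on $f$ and $g$, to a future work.

\medskip

Assume that $\nabla g$ is $L$-Lipschitz. If $L<1$, then \eqref{algo} is a contraction. If $L=1$, it may oscillate between two points, but the midpoints of consecutive iterates still converge to $\prox_{f+g}(x)$ (see Remark~\ref{remclassical}). There are reasons to hope that such oscillations remain the only obstruction, at least for $L$ close to~$1$. If $\H=\R$, the iterated map is nonincreasing, so it has no period larger than two. The same conclusion holds in every dimension, and for every $L$, when $g$ is quadratic. This follows from an energy argument known for symmetric networks \cite{MW,PT}. We show that this hope fails in general, and we quantify the failure.

\paragraph{\textbf{Main result.}}
Let $\dim\H\geq4$ and let $n$ be even. We prove that there exist $f$, $g$ and $x$ for which \eqref{algo} has a cycle of minimal period $n$ if and only if
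\begin{equation}\label{eqintro}
L\geq 1+\sin\frac{2\pi}{n}
\end{equation}
(see Theorem~\ref{thmmain} and Corollary~\ref{corA2}). Thus, once $L$ exceeds~$1$, the long even periods appear first, and period four is the last one to appear, at $L=2$.

\medskip

For $n\geq4$, much more than a cycle occurs at the threshold~\eqref{eqintro}. Let $S$ be any nonexpansive self-map of a bounded subset of a Hilbert space $\H_0$, such that $\I-S$ is $2\sin(2\pi/n)$-Lipschitz. We construct $f$ and $g$ on $\H_0\times\H_0$ for which two steps of \eqref{algo} act exactly as $S$ on a homothetic copy of this set. The map $S$ need not be linear or a gradient. In particular, $L=2$ is the smallest value for which two steps can reproduce all nonexpansive self-maps of bounded sets.

\paragraph{\textbf{Relationship with the classical Forward-Backward algorithm.}}
Algorithm~\eqref{algo} is the Forward-Backward algorithm with unit step size for the functions $f$ and $g+\frac12\Vert\cdot-x\Vert^2$. Our proofs cover the general iteration
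\begin{equation}\label{eqFB}
y_{k+1}=\prox_{\gamma f}\big(y_k-\gamma\nabla G(y_k)\big),
\end{equation}
where $G$ is $\mu$-strongly convex with $M$-Lipschitz gradient and $0\leq\mu<M$. The usual convergence theory requires $\gamma<2/M$ (see \cite[Section~28.5]{BauCom17}). For each $\gamma>2/M$ and in dimension at least four, we determine exactly which even periods can occur (see Corollary~\ref{corFB}).

\paragraph{\textbf{Earlier works.}}
Gradient descent beyond the step size $2/M$ is studied in machine learning under the name \textit{edge of stability} \cite{Cohen}. Period doubling and chaos are known for particular objective functions (see, e.g., \cite{Hofmann}). To the best of our knowledge, thresholds for periods larger than two over the whole class of problems \eqref{algo} or \eqref{eqFB} have not been determined before.

\medskip

The closest work in method is that of B.~Goujaud, A.~Taylor and A.~Dieuleveut \cite{GTD}, who construct cycles of the heavy-ball method from roots of unity and smooth convex interpolation \cite{ALM,THG}. We use the same two tools. Our lower bound sums interpolation inequalities and then passes to the frequency domain, an idea that comes from the Zames-Falb multipliers of control theory \cite{LRP,ZF}.

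\medskip

Two linear results also underlie our examples. When $S$ is a rotation, our extremal construction for \eqref{algo} reduces to a multiple of a product of four orthogonal projections. The constant in~\eqref{eqintro} is the one suggested by the description of the numerical ranges of products of projections in \cite{SNWKJ}. What is new here is that no nonlinear example does better, and that the same constant suffices for nonlinear maps~$S$. In Section~\ref{secchaos} we use the classical fact that a product of positive definite matrices can be a rotation \cite{Ballantine}.

\paragraph{\textbf{Some other results and open questions.}}
In Section~\ref{secchaos} we prove that, for every $L>1$, any Lipschitz self-map of a bounded subset of $\H_0$ is reproduced by sufficiently many steps of an instance of \eqref{algo} on $\H_0\times\H_0$. This gives chaotic instances in $\R^2$. Section~\ref{secappl} states the consequences for both algorithms. Odd periods are treated in Appendix~\ref{app}. We obtain the exact threshold for $n=3$, but for odd $n\geq5$ our bounds on $L-1$ match only up to a constant factor.

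\subsection{Notations and basics}\label{secnot}

We refer to \cite{BauCom17} for standard convex analysis. Throughout, $\H\neq\{0\}$ is a real Hilbert space, $\I$ is the identity, and $\Gamma_0(\H)$ is the set of proper, lower semicontinuous and convex functions on~$\H$. A \textit{cycle of period $n$} of a map $T$ is a family $(y_k)_{k\in\Z/n\Z}$ of distinct points with $T(y_k)=y_{k+1}$. Periods are therefore always minimal.

\medskip

For real numbers $\alpha<\beta$, let $\F_{\alpha,\beta}$ be the set of differentiable functions $g:\H\to\R$ such that $g-\frac{\alpha}{2}\Vert\cdot\Vert^2$ is convex with $(\beta-\alpha)$-Lipschitz gradient. We denote by $\T_{\alpha,\beta}(\H)$ the set of all maps
$$ y\mapsto\prox_f(x-\nabla g(y)),\qquad f\in\Gamma_0(\H),\quad g\in\F_{\alpha,\beta},\quad x\in\H. $$
The maps iterated in \eqref{algo} form the class $\T_{0,L}(\H)$. The proximal operators are exactly the gradients of the functions in $\F_{0,1}$ (see \cite{moreau65}), and $x$ can be absorbed in $g$ as a linear term. Hence
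\begin{equation}\label{eqclass}
\T_{\alpha,\beta}(\H)=\{\nabla F\circ(-\nabla g)\mid F\in\F_{0,1},\ g\in\F_{\alpha,\beta}\}.
\end{equation}

We write $m:=(\alpha+\beta)/2$, $r:=(\beta-\alpha)/2$ and
$$ Q_{\alpha,\beta}(y,u):=\langle\beta y-u,u-\alpha y\rangle=2m\langle y,u\rangle-\alpha\beta\Vert y\Vert^2-\Vert u\Vert^2 . $$
A nonempty family $(y_i,u_i,\varphi_i)_i$ in $\H\times\H\times\R$, finite or not, is \textit{$(\alpha,\beta)$-admissible} if
\begin{equation}\label{eqadm}
\Big\vert\varphi_i-\varphi_j-\frac12\langle u_i+u_j,y_i-y_j\rangle\Big\vert\leq\frac{Q_{\alpha,\beta}(y_i-y_j,u_i-u_j)}{2(\beta-\alpha)}
\end{equation}
for all $i$, $j$. It is \textit{strictly} admissible if the inequality is strict whenever $i\neq j$. When $\alpha=0$, admissibility is equivalent to
\begin{equation}\label{eqadm0}
\varphi_j\geq\varphi_i+\langle u_i,y_j-y_i\rangle+\frac1{2\beta}\Vert u_i-u_j\Vert^2\qquad\text{for all } i,j.
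\end{equation}
The next lemma is the interpolation theorem of \cite{THG} for finite families and of \cite{ALM} in general. We recall its short proof.

\begin{lemma}\label{leminterp}
A family $(y_i,u_i,\varphi_i)_i$ is $(\alpha,\beta)$-admissible if and only if there exists $g\in\F_{\alpha,\beta}$ with $g(y_i)=\varphi_i$ and $\nabla g(y_i)=u_i$ for all $i$.
\end{lemma}

\begin{proof}
Subtracting $\frac\alpha2\Vert\cdot\Vert^2$ reduces the claim to $\alpha=0$. Inequality~\eqref{eqadm0} is a standard property of convex functions with $\beta$-Lipschitz gradient. Conversely, assume~\eqref{eqadm0} and set
$$ h(u):=\sup_j\Big\{\langle u,y_j\rangle-\varphi_j+\frac1{2\beta}\Vert u-u_j\Vert^2\Big\}. $$
At $u=u_i$ the supremum is attained for $j=i$. Thus $h\in\Gamma_0(\H)$, $h(u_i)=\langle u_i,y_i\rangle-\varphi_i$ and $y_i\in\partial h(u_i)$. Since $h$ is $\frac1\beta$-strongly convex, its conjugate $g:=h^*$ has the required properties.
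\end{proof}

\section{Cycles of even period}\label{secmain}

In Sections~\ref{secmain} and~\ref{secchaos} we assume that
\begin{equation}\tag{$\mathrm{C}$}\label{cond}
-1\leq\alpha<\beta\qquad\text{and}\qquad\beta>1 .
\end{equation}
In particular $m>0$.

\subsection{The critical value and a lower bound}

For $p\in(\max\{\alpha,0\},\beta)$ we set
\begin{equation}\label{eqpq}
\begin{gathered}
q:=\sqrt{(\beta-p)(p-\alpha)},\qquad N:=p^2+q^2=2mp-\alpha\beta,\\
E(p):=\frac{(N-1)\,q^2}{p^2}.
\end{gathered}
\end{equation}
The point $(p,q)$ lies on the circle $(p-m)^2+q^2=r^2$.

\begin{definition}[Critical value]
The \textit{critical value} $\eps=\eps(\alpha,\beta)\in(0,1]$ is defined by
$$ \eps^2:=\min\Big\{1,\ \sup_{\max\{\alpha,0\}<p<\beta}E(p)\Big\}. $$
\end{definition}

The supremum is positive because $N$ tends to $\beta^2>1$ as $p$ tends to $\beta$.

\begin{example}\label{exA2}
Let $\alpha=0$ and $\beta=L>1$. Then $E(p)=L^2+1-L(p+1/p)$ is maximal at $p=1$, so that $\eps(0,L)=\min\{1,L-1\}$.
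\end{example}

\begin{lemma}\label{lemp}
We have $\eps=1$ if and only if $\beta-\alpha\geq2$. Moreover, there exists $p\in(\max\{\alpha,0\},\beta)$ such that $E(p)\geq\eps^2$ and $mp\leq N$. If $\eps<1$, it can be chosen so that in addition
\begin{equation}\label{eqstat}
E(p)=\eps^2\qquad\text{and}\qquad mp\,(N-1+q^2)=N(N-1).
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eqpq} we have
$$ E(p)=1+\frac{N(q^2-1)}{p^2}=1-N+\frac{N(N-1)}{p^2}. $$
If $r\geq1$, take $p=m$. Then $q=r\geq1$, so $E(p)\geq1$, and $mp=p^2\leq N$.

\medskip

If $r<1$, then $q<1$ and $E(p)<1$ for all $p$. The function $E$ tends to $0$ at $\beta$. At the left end of its interval it tends to $0$ if $\alpha>0$. It tends to $-\infty$ there if $\alpha\leq0$, because $N$ then tends to $-\alpha\beta\leq r^2<1$. Hence $E$ attains its positive supremum at an interior point $p$, and $\eps<1$. Since $dN/dp=2m$, the equation $E'(p)=0$ is the second equality in~\eqref{eqstat}. As $E(p)>0$ forces $N>1$, this equality implies $mp\leq N$.
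\end{proof}

The following lower bound holds in every dimension.

\begin{proposition}\label{proplower}
Assume that some $T\in\T_{\alpha,\beta}(\H)$ has a cycle of period $n\geq3$. Then $\eps\geq\sin(2\pi/n)$ if $n$ is even, and $\eps\geq\sin(\pi/n)$ if $n$ is odd.
\end{proposition}

\begin{proof}
We may assume that $\eps<1$. Write $T=\nabla F\circ(-\nabla g)$ as in~\eqref{eqclass}, let $(y_k)$ be the cycle, and put
$$ u_k:=\nabla g(y_k),\quad Y_k:=y_{k+2}-y_k,\quad W_k:=y_{k+2}+y_k,\quad V_k:=u_{k+2}-u_k . $$
All sums over $k$ run over $\Z/n\Z$.

\medskip

\textit{Step 1: two inequalities.} Apply \eqref{eqadm} to $g$ at the points $y_{k+2}$ and $y_k$, and sum over $k$. The function values cancel, and $\sum\langle u_{k+2}+u_k,Y_k\rangle=-\sum\langle W_k,V_k\rangle$. We obtain
\begin{equation}\label{eqG}
2r\,\Big\vert\sum\langle W_k,V_k\rangle\Big\vert\leq\sum\Big(2m\langle Y_k,V_k\rangle-\alpha\beta\Vert Y_k\Vert^2-\Vert V_k\Vert^2\Big).
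\end{equation}
The gradients of $F$ at $-u_{k+2}$ and $-u_k$ are $y_{k+3}$ and $y_{k+1}$. The same argument for $F$ at these points gives
\begin{equation}\label{eqP}
\Big\vert\sum\langle W_{k+1},V_k\rangle\Big\vert\leq\sum\Big(-\langle Y_{k+1},V_k\rangle-\Vert Y_{k+1}\Vert^2\Big).
\end{equation}

\textit{Step 2: the multipliers.} Let $p$ satisfy \eqref{eqstat}, and define the positive numbers
$$ P:=N-1,\quad J:=P+q^2,\quad D:=\frac{q^2}{J},\quad B:=PD,\quad A:=\frac Bp,\quad\lambda:=B+D=ND. $$
Then \eqref{eqstat} reads $\eps^2=Pq^2/p^2$ and $m=NP/(pJ)$. It follows that
$$ \alpha\beta+2\lambda=\frac{2NP}{J}-N+\frac{2Nq^2}{J}=N. $$
Since $Nr^2-m^2q^2=(N-mp)^2\geq0$, we also have $A=mq^2/N\leq mq/\sqrt N\leq r$. We add \eqref{eqG} to $2\lambda$ times \eqref{eqP}. Using $A\leq r$ and $B\leq\lambda$, we get
\begin{equation}\label{eqsum}
0\leq\sum\Big(2\langle Z_k,V_k\rangle-\Vert V_k\Vert^2-N\Vert Y_k\Vert^2\Big),
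\end{equation}
where $Z_k:=mY_k-\lambda Y_{k+1}+AW_k+BW_{k+1}$. We will need the two identities
\begin{equation}\label{eqid}
D(m-A)=\frac{AB}{\eps^2},\qquad m^2-A^2+D^2+2DB+\frac{A^2+B^2}{\eps^2}=N .
\end{equation}
Both sides of the first one equal $Ppq^2/J^2$. The left-hand side of the second one, multiplied by $J^2$, equals
\begin{multline*}
P^2(N+q^2)+q^4(N+P)+Pq^2(1+p^2)\\
=N(P^2+q^4)+Pq^2(P+1+p^2+q^2)=NJ^2 .
\end{multline*}

\textit{Step 3: the frequency domain.} In the complexification of $\H$, write $y_k=\sum_{\zeta^n=1}\hat y(\zeta)\zeta^k$, and similarly for the other sequences. For $\zeta=c+\mathrm{i}s$ we have $\hat Y=2\mathrm{i}s\zeta\hat y$, $\hat V=2\mathrm{i}s\zeta\hat u$, $\hat W=2c\zeta\hat y$ and $\hat Z=2\zeta\omega\hat y$, where
$$ \omega:=\mathrm{i}s(m-\lambda\zeta)+c(A+B\zeta)=(Ds^2+cA+B)+\mathrm{i}s(m-Dc). $$
Using $(cA+B)^2=\vert A+B\zeta\vert^2-A^2s^2$ and then \eqref{eqid}, we find
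\begin{align*}
\vert\omega\vert^2-Ns^2&=\vert A+B\zeta\vert^2+s^2\big(m^2-A^2+D^2+2DB-N-2D(m-A)c\big)\\
&=\vert A+B\zeta\vert^2\Big(1-\frac{s^2}{\eps^2}\Big).
\end{align*}
We apply Parseval's identity to \eqref{eqsum}. The frequencies $\zeta=\pm1$ do not contribute, since $\hat Y$ and $\hat V$ vanish there. For the others we use $2\,\mathrm{Re}\langle\hat Z,\hat V\rangle-\Vert\hat V\Vert^2\leq\Vert\hat Z\Vert^2$. This gives
$$ 0\leq\sum_{\zeta^n=1,\ \zeta\neq\pm1}\vert A+B\zeta\vert^2\Big(1-\frac{(\mathrm{Im}\,\zeta)^2}{\eps^2}\Big)\Vert\hat y(\zeta)\Vert^2 . $$
In this sum $A+B\zeta$ never vanishes, and the vectors $\hat y(\zeta)$ are not all zero because $n\geq3$. Hence some nonreal $n$-th root of unity satisfies $\vert\mathrm{Im}\,\zeta\vert\leq\eps$. The least value of $\vert\mathrm{Im}\,\zeta\vert$ over these roots is $\sin(2\pi/n)$ for even $n$ and $\sin(\pi/n)$ for odd $n$.
\end{proof}

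\subsection{Construction and main result}

Our constructions replace each point of a strictly admissible family by a small cluster.

\begin{lemma}\label{lemglue}
Let $a<b$ and let $(y_i,u_i,\varphi_i)_i$ be a finite strictly $(a,b)$-admissible family. For each $i$, let $\mathcal D_i$ be a bounded $(a,b)$-admissible family. Then, for all small $t>0$, the family of all triples
$$ \big(y_i+ty,\ u_i+tu,\ \varphi_i+t\langle u_i,y\rangle+t^2\varphi\big),\qquad (y,u,\varphi)\in\mathcal D_i, $$
is $(a,b)$-admissible. It is strictly admissible if every $\mathcal D_i$ is.
\end{lemma}

\begin{proof}
For two triples with the same index $i$, both sides of \eqref{eqadm} are those for $\mathcal D_i$ multiplied by $t^2$. For two triples with indices $i\neq j$, both sides converge uniformly, as $t\to0$, to those of the strict inequality between the $i$-th and $j$-th original triples.
\end{proof}

Let $X$ be a nonempty set. We say that two bounded maps $z$, $\tilde z:X\to\H$ form an \textit{$(a,b)$-pair} if, for all $v$, $v'\in X$,
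$$ \langle z(v),\tilde z(v')\rangle=\langle z(v'),\tilde z(v)\rangle\quad\text{and}\quad Q_{a,b}\big(z(v)-z(v'),\tilde z(v)-\tilde z(v')\big)\geq0 . $$
The pair is \textit{strict} if the inequality is strict for $v\neq v'$. We identify a pair with the family $(z(v),\tilde z(v),\frac12\langle z(v),\tilde z(v)\rangle)_{v\in X}$. The left-hand side of \eqref{eqadm} vanishes for this family. It is therefore admissible, and strictly so if the pair is strict. These notions are unchanged when $z$ and $\tilde z$ are multiplied by the same nonzero real number.

\begin{lemma}\label{lemtwo}
Let $z_0,\dots,z_4:X\to\H$ be such that $(z_0,z_1)$ and $(z_2,z_3)$ are $(\alpha,\beta)$-pairs, while $(z_1,z_2)$ and $(z_3,z_4)$ are $(0,1)$-pairs. Let $e\in\H$ be a unit vector. For all small $t>0$, there exists $T=\nabla F\circ(-\nabla g)\in\T_{\alpha,\beta}(\H)$ such that, on $X$,
$$ T(e+tz_0)=-e-tz_2\qquad\text{and}\qquad T(-e-tz_2)=e+tz_4 . $$
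If the four pairs are strict, then the families of points, gradients and values of $g$ and of $F$ involved in these equalities are strictly admissible.
\end{lemma}

\begin{proof}
Fix $\tau\in(\max\{1,\alpha\},\beta)$. The two triples $(e,\tau e,\tau/2)$ and $(-e,-\tau e,\tau/2)$ form a strictly $(\alpha,\beta)$-admissible family. We attach to them the pairs $(z_0,z_1)$ and $(-z_2,-z_3)$. Lemmas~\ref{lemglue} and~\ref{leminterp} give $g\in\F_{\alpha,\beta}$ with
$$ \nabla g(e+tz_0)=\tau e+tz_1,\qquad\nabla g(-e-tz_2)=-\tau e-tz_3 . $$
The two triples $(-\tau e,-e,\tau/2)$ and $(\tau e,e,\tau/2)$ form a strictly $(0,1)$-admissible family. We attach to them the pairs $(-z_1,-z_2)$ and $(z_3,z_4)$, and obtain $F\in\F_{0,1}$ with
\[ \nabla F(-\tau e-tz_1)=-e-tz_2,\qquad\nabla F(\tau e+tz_3)=e+tz_4 . \qedhere \]
\end{proof}

\begin{definition}
Let $X\subset\H$ be nonempty and let $S:X\to X$. A map $T:\H\to\H$ \textit{reproduces $S$ in $n$ steps} if there exist $w\in\H$ and $t>0$ such that
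$$ T^n(w+tv)=w+tS(v)\qquad\text{for all } v\in X, $$
and $T^k(w+tX)$ is disjoint from $w+tX$ for $0<k<n$.
\end{definition}

In other words, $S$ is a first-return map of $T$, up to a homothety. We call a closed subspace $\H_0\neq\{0\}$ of $\H$ \textit{small} if its orthogonal complement contains an isometric copy of $\H_0$. We then regard $\H_0\times\H_0$ as a subspace of $\H$, with $\H_0=\H_0\times\{0\}$.

\begin{proposition}\label{propupper}
Let $X$ be a nonempty bounded subset of a small subspace $\H_0$. Let $S:X\to X$ be nonexpansive and such that $\I-S$ is $2\eps$-Lipschitz. Then some $T\in\T_{\alpha,\beta}(\H)$ reproduces $S$ in two steps.
\end{proposition}

\begin{proof}
Take $p$ from Lemma~\ref{lemp}. For $v\in X$, set $\delta:=\frac12(v-S(v))$ and define in $\H_0\times\H_0$
\begin{gather*}
z_0:=(v,0),\qquad z_1:=(pv,qv),\qquad z_2:=\frac1N\Big(p(v-\delta),\ qv+\frac{p^2}{q}\delta\Big),\\
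z_3:=\Big(v-2\delta,\ \frac pq\delta\Big),\qquad z_4:=(v-2\delta,0)=(S(v),0).
\end{gather*}
These maps are bounded. Let primes denote their values at another point $v'\in X$. The four products
\begin{gather*}
\langle z_0,z_1'\rangle=p\langle v,v'\rangle,\qquad\langle z_1,z_2'\rangle=\langle v,v'\rangle,\qquad\langle z_3,z_4'\rangle=\langle S(v),S(v')\rangle,\\
\langle z_2,z_3'\rangle=\frac pN\Big(\langle v,v'\rangle-\langle v,\delta'\rangle-\langle\delta,v'\rangle+\Big(2+\frac{p^2}{q^2}\Big)\langle\delta,\delta'\rangle\Big)
\end{gather*}
are symmetric in $(v,v')$.

\medskip

Let $\Delta$ denote the difference between the values at $v$ and at $v'$, and put
$$ a:=\Vert\Delta v\Vert^2,\qquad b:=\frac{p^2}{q^2}\Vert\Delta\delta\Vert^2,\qquad c:=\langle\Delta v,\Delta\delta\rangle-\Vert\Delta\delta\Vert^2 . $$
Since $\delta$ is $\eps$-Lipschitz and $\eps^2\leq E(p)$, we have $b\leq(N-1)a$. Since $S$ is nonexpansive, we have $4c=\Vert\Delta v\Vert^2-\Vert\Delta S\Vert^2\geq0$. Moreover
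$$ \Vert\Delta z_2\Vert^2=\frac{a+b}N,\quad\langle\Delta z_2,\Delta z_3\rangle=\frac{p(a+b-2c)}N,\quad\Vert\Delta z_3\Vert^2=a+b-4c . $$
With $N=2mp-\alpha\beta$, we deduce that
\begin{align*}
Q_{\alpha,\beta}(\Delta z_0,\Delta z_1)&=0, & Q_{0,1}(\Delta z_1,\Delta z_2)&=\frac{(N-1)a-b}{N},\\
Q_{\alpha,\beta}(\Delta z_2,\Delta z_3)&=4c\Big(1-\frac{mp}N\Big), & Q_{0,1}(\Delta z_3,\Delta z_4)&=0 .
\end{align*}
All four quantities are nonnegative, so Lemma~\ref{lemtwo} applies. It gives $T^2(e+tv)=e+tS(v)$ for $v\in X$. For small $t$, the set $T(e+tX)$ is close to $-e$ and is thus disjoint from $e+tX$.
\end{proof}

The lower bound and the construction match, which yields our main result.

\begin{theorem}\label{thmmain}
Assume Condition~\eqref{cond}, let $\dim\H\geq4$, and let $n\geq4$ be even. The following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] some $T\in\T_{\alpha,\beta}(\H)$ has a cycle of period $n$;
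\item[\rm(ii)] $\sin(2\pi/n)\leq\eps(\alpha,\beta)$;
\item[\rm(iii)] for every nonempty bounded subset $X$ of a small subspace of $\H$, and every nonexpansive map $S:X\to X$ such that $\I-S$ is $2\sin(2\pi/n)$-Lipschitz, some $T\in\T_{\alpha,\beta}(\H)$ reproduces $S$ in two steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{proplower} shows that (i) implies (ii), and Proposition~\ref{propupper} shows that (ii) implies (iii). Assume (iii). Let $\H_0$ be a plane, let $S$ be its rotation by the angle $4\pi/n$, and let $X$ be the orbit of a unit vector. Then $X$ has $n/2$ points and $\Vert\I-S\Vert=2\sin(2\pi/n)$. Let $T$ reproduce $S$ in two steps. A point of $w+tX$ has period $n/2$ under $T^2$, and its odd iterates lie outside $w+tX$. Its period under $T$ is therefore $n$.
\end{proof}

\begin{remark}
For $n=4$, the condition on $\I-S$ in (iii) holds for every nonexpansive map. By Lemma~\ref{lemp}, all nonexpansive self-maps of bounded subsets of small subspaces can therefore be reproduced in two steps exactly when $\beta-\alpha\geq2$. In that case period four occurs already in the plane, as one sees with $\H_0=\R$, $X=\{-1,1\}$ and $S=-\I$.
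\end{remark}

\section{Relations with arbitrary Lipschitz dynamics}\label{secchaos}

We now show that the restrictions on $S$ disappear when more than two steps are allowed. We place clusters along a long cycle. The expansion by $\beta>1$ at each step then compensates for a fixed loss.

\subsection{Long cycles in the plane}

Let $(y_k)$ be a cycle of $T=\nabla F\circ(-\nabla g)$ and let $u_k:=\nabla g(y_k)$. We call the cycle \textit{strict} if $(y_k,u_k,g(y_k))_k$ is strictly $(\alpha,\beta)$-admissible and $(-u_k,y_{k+1},F(-u_k))_k$ is strictly $(0,1)$-admissible.

\begin{lemma}\label{lemstrict}
There exists $n_0\geq6$, depending only on $\alpha$ and $\beta$, with the following property. If $\dim\H\geq2$ and $n\geq n_0$ is even, then some $T\in\T_{\alpha,\beta}(\H)$ has a strict cycle of period $n$.
\end{lemma}

\begin{proof}
We work in a plane of $\H$, with $n>8$. Let $R$ be the rotation by $4\pi/n$, let $\eta:=\sqrt{\tan(4\pi/n)}$, and set
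$$ M_1:=\begin{pmatrix}1+\eta&0\\0&1-\eta\end{pmatrix},\qquad M_2:=\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix},\qquad M_3:=R\,(M_2M_1)^{-1}. $$
The matrix $M_2M_1$ has trace $2$, and its lower-left entry exceeds its upper-right entry by $2\eta^2$. By the choice of $\eta$, the matrix $M_2M_1R^{-1}$ is symmetric, and so is its inverse $M_3$. The three matrices $M_j$ tend to $\I$ as $n\to\infty$.

\medskip

Fix $\tau\in(\max\{1,\alpha\},\beta)$. For large $n$, the spectra of $\tau M_1$ and $\tau M_3$ lie in $(\alpha,\beta)$, and those of $M_2/\tau$ and $\I/\tau$ lie in $(0,1)$. Let $X$ be the orbit of a unit vector under $R$, and for $v\in X$ put
$$ z_0:=v,\quad z_1:=\tau M_1z_0,\quad z_2:=\frac{M_2z_1}{\tau},\quad z_3:=\tau M_3z_2,\quad z_4:=\frac{z_3}{\tau}=Rv . $$
A symmetric matrix $K$ with spectrum in $(a,b)$ satisfies $Q_{a,b}(y,Ky)>0$ for $y\neq0$. Since the maps $z_j$ are injective, the four pairs in Lemma~\ref{lemtwo} are strict. For small $t$, that lemma gives a strict cycle of period $n$.
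\end{proof}

\subsection{Reproduction of a Lipschitz map}

\begin{theorem}\label{thmchaos}
Assume Condition~\eqref{cond}. Let $X$ be a nonempty bounded subset of a small subspace $\H_0$ of $\H$, and let $S:X\to X$ be $\Lambda$-Lipschitz with $\Lambda>0$. For every even $n\geq n_0$ such that $\beta^n\geq4\Lambda$, some $T\in\T_{\alpha,\beta}(\H)$ reproduces $S$ in $n$ steps.
\end{theorem}

\begin{proof}
For $v\in X$, define in $\H_0\times\H_0$
\begin{gather*}
w_0:=(v,0),\qquad w_1:=\tfrac12(v,v),\qquad w_2:=\tfrac12(0,v),\qquad w_3:=\tfrac14\big(S(v)/\Lambda,\,v\big),\\
w_k:=\tfrac14\big(S(v)/\Lambda,\,0\big)\quad(4\leq k<n),\qquad w_n:=\beta^{-n}(S(v),0).
\end{gather*}
Each $(w_k,w_{k+1})$ is a $(0,1)$-pair. Indeed, for $k\neq2$, the vector $w_{k+1}$ is the image of $w_k$ under an orthogonal projection or under multiplication by a number in $(0,1]$. For $k=2$, with the notations of the proof of Proposition~\ref{propupper}, we have $\langle w_2,w_3'\rangle=\frac18\langle v,v'\rangle$ and
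$$ Q_{0,1}(\Delta w_2,\Delta w_3)=\tfrac1{16}\big(\Vert\Delta v\Vert^2-\Lambda^{-2}\Vert\Delta S\Vert^2\big)\geq0 . $$
Put $z_k:=(-\beta)^kw_k$. For $0\leq k<n$, the maps $(z_k,\beta z_k)$ form an $(\alpha,\beta)$-pair, and $(-\beta z_k,z_{k+1})=(-\beta)^{k+1}(w_k,w_{k+1})$ is a $(0,1)$-pair.

\medskip

Take a strict cycle $(y_k)$ of period $n$ from Lemma~\ref{lemstrict}, with gradients $u_k$. We attach these pairs to the $k$-th triples of its two families. For small $t$, Lemmas~\ref{lemglue} and~\ref{leminterp} give new functions $g\in\F_{\alpha,\beta}$ and $F\in\F_{0,1}$ such that
$$ \nabla g(y_k+tz_k)=u_k+t\beta z_k,\qquad\nabla F(-u_k-t\beta z_k)=y_{k+1}+tz_{k+1} $$
for $0\leq k<n$. Thus $T:=\nabla F\circ(-\nabla g)$ sends $y_k+tz_k$ to $y_{k+1}+tz_{k+1}$. Since $n$ is even, $z_n=(S(v),0)$, and so $T^n(y_0+tv)=y_0+tS(v)$. The points $y_0,\dots,y_{n-1}$ are distinct, so the $n$ clusters are disjoint for small $t$.
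\end{proof}

\begin{example}\label{extent}
Let $\H=\R^2$, $X=[0,1]$, and let $S(v)=1-\vert2v-1\vert$ be the tent map, whose topological entropy is $\log2$. The map $T$ of Theorem~\ref{thmchaos} has entropy at least $(\log2)/n>0$ on the compact invariant set $\bigcup_{k<n}T^k(y_0+tX)$. When $\alpha\geq0$, the dimension two cannot be lowered, since every map in $\T_{\alpha,\beta}(\R)$ is nonincreasing.
\end{example}

\section{Some applications and open questions}\label{secappl}

\subsection{Application to the computation of $\prox_{f+g}$}

Here $f$, $g\in\Gamma_0(\H)$ and $\nabla g$ is $L$-Lipschitz with $L>0$. We first record what classical arguments give.

\begin{remark}\label{remclassical}
Let $y^*:=\prox_{f+g}(x)$, $d_k:=y_k-y^*$ and $v_k:=\nabla g(y_k)-\nabla g(y^*)$ along \eqref{algo}. Then $\Vert d_{k+1}\Vert\leq L\Vert d_k\Vert$, which gives convergence for $L<1$. For $L=1$, both $\nabla g$ and $\prox_f$ are firmly nonexpansive, so that
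$$ \Vert v_k\Vert^2+\Vert d_k-v_k\Vert^2\leq\Vert d_k\Vert^2,\qquad\Vert d_{k+1}\Vert^2+\Vert v_k+d_{k+1}\Vert^2\leq\Vert v_k\Vert^2 . $$
Hence $\Vert d_{k+1}\Vert^2+\frac12\Vert d_k+d_{k+1}\Vert^2\leq\Vert d_k\Vert^2$, and $\frac12(y_k+y_{k+1})$ converges strongly to $y^*$. The iterates themselves need not converge: $f=0$, $g=\frac12\Vert\cdot\Vert^2$ and $x=0$ give $y_{k+1}=-y_k$.
\end{remark}

\begin{corollary}\label{corA2}
\begin{enumerate}
\item[\rm(i)] Let $\dim\H\geq4$ and let $n\geq2$ be even. Some instance of \eqref{algo} has a cycle of period $n$ if and only if $L\geq1+\sin(2\pi/n)$.
\item[\rm(ii)] For every $L>1$, some instance of \eqref{algo} in $\R^2$ has positive topological entropy on a compact invariant set.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $n=2$ of (i) is contained in Remark~\ref{remclassical}. For $n\geq4$ and $L>1$, combine Theorem~\ref{thmmain} with Example~\ref{exA2}. The classes $\T_{0,L}(\H)$ increase with $L$, so the absence of cycles below the threshold extends to $L\leq1$. Statement (ii) is Example~\ref{extent}.
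\end{proof}

\begin{remark}
Strictly above the threshold, the cycle can be made attracting. Suppose that $T=\nabla F\circ(-\nabla g)\in\T_{0,L_0}(\H)$ has a cycle $(y_k)$, and let $1<\sigma<L/L_0$. Replacing $g$ by $\sigma g\in\F_{0,\sigma L_0}$ and $F$ by $\sigma F(\cdot/\sigma)\in\F_{0,1/\sigma}$ does not change $T$. The gradients of each function along the cycle are distinct, so \eqref{eqadm0} shows that the cycle is now strict for $(\alpha,\beta)=(0,L)$. Attach the family $(y,0,0)_{\Vert y\Vert\leq1}$ to each triple of $g$. Lemmas~\ref{lemglue} and~\ref{leminterp} give a function in $\F_{0,L}$ with the same gradients on the cycle, and whose gradient is constant near each $y_k$. Every orbit that starts near the cycle then lands on it after one step.
\end{remark}

\subsection{Application to the classical Forward-Backward algorithm}

\begin{corollary}\label{corFB}
Let $0\leq\mu<M$ and $\gamma>2/M$. Consider all instances of \eqref{eqFB} with $f\in\Gamma_0(\H)$ and $G\in\F_{\mu,M}$.
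\begin{enumerate}
\item[\rm(i)] If $\dim\H\geq4$, an even period $n\geq4$ occurs if and only if
$$ \sin(2\pi/n)\leq\eps(\gamma\mu-1,\gamma M-1). $$
In particular, period four occurs if and only if $\gamma\geq2/(M-\mu)$.
\item[\rm(ii)] If $\dim\H\geq2$, period three occurs if and only if $\gamma\geq3/(M-\mu)$.
\item[\rm(iii)] Some instance in $\R^2$ has positive topological entropy on a compact invariant set.
\end{enumerate}
\end{corollary}

\begin{proof}
Setting $g:=\gamma G-\frac12\Vert\cdot\Vert^2$ shows that the maps in \eqref{eqFB} form the class $\T_{\gamma\mu-1,\gamma M-1}(\H)$. Condition~\eqref{cond} holds. We apply Theorem~\ref{thmmain} and Lemma~\ref{lemp} for (i), Proposition~\ref{propthree} for (ii), and Example~\ref{extent} for (iii).
\end{proof}

By (iii), chaos is possible for every step size larger than $2/M$, however close the condition number $M/\mu>1$ is to one.

\begin{remark}
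Two questions remain open, already for \eqref{algo}. The first is the exact threshold for odd periods $n\geq5$, for which Appendix~\ref{app} gives only bounds. The second is the threshold for even periods $n\geq6$ in dimensions two and three. There, condition~\eqref{eqintro} is still necessary, and Lemma~\ref{lemstrict} shows that the threshold tends to $1$ as $n\to\infty$.
\end{remark}

\appendix

\section{Cycles of odd period}\label{app}

\begin{proposition}\label{propthree}
Let $-1\leq\alpha<\beta$ and $\dim\H\geq2$. Some $T\in\T_{\alpha,\beta}(\H)$ has a cycle of period three if and only if $\beta-\alpha\geq3$.
\end{proposition}

\begin{proof}
Let $(y_k)$ be a cycle of period three of $\prox_f\circ(-\nabla g)$, and let $\ell:=\beta-\alpha$. Let $(a_k)$ and $(v_k)$ be the sequences $(y_k)$ and $(\nabla g(y_k)-\alpha y_k)$ minus their means. Write $\Vert a\Vert^2:=\sum\Vert a_k\Vert^2$. Then $\sum\langle a_k,a_{k+1}\rangle=\sum\langle a_k,a_{k+2}\rangle=-\frac12\Vert a\Vert^2$, and similarly for $v$.

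\medskip

We have $-\nabla g(y_k)-y_{k+1}\in\partial f(y_{k+1})$. Testing this subgradient at $y_{k+2}$ and summing over $k$ gives
$$ \tfrac32\Vert a\Vert^2\leq\sum\langle v_k,a_{k+2}-a_{k+1}\rangle . $$
Summing \eqref{eqadm0} for $g-\frac\alpha2\Vert\cdot\Vert^2\in\F_{0,\ell}$ with $(i,j)=(k,k+2)$ gives
$$ \tfrac3{2\ell}\Vert v\Vert^2\leq\sum\langle v_k,a_k-a_{k+2}\rangle . $$
Since $a\neq0$, the first inequality shows that $v\neq0$. Adding the two, we get
$$ \frac{3}{\sqrt\ell}\Vert a\Vert\Vert v\Vert\leq\frac32\Vert a\Vert^2+\frac3{2\ell}\Vert v\Vert^2\leq\sum\langle v_k,a_k-a_{k+1}\rangle\leq\sqrt3\,\Vert a\Vert\Vert v\Vert, $$
and thus $\ell\geq3$.

\medskip

Conversely, identify a plane of $\H$ with $\C$, and let $y_k:=e^{2\pi\mathrm{i}k/3}$ and $v_k:=y_k-y_{k+1}$. For $j\neq k$ we have $\langle v_k,y_k-y_j\rangle\geq\frac32=\frac16\Vert v_k-v_j\Vert^2$. By \eqref{eqadm0} and Lemma~\ref{leminterp}, some $g_0\in\F_{0,3}$ satisfies $\nabla g_0(y_k)=v_k$. If $\ell\geq3$, then $g:=g_0+\frac\alpha2\Vert\cdot\Vert^2$ belongs to $\F_{\alpha,\beta}$, and
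$$ -\nabla g(y_k)=y_{k+1}-(1+\alpha)y_k . $$
The vector $-y_k$ is an outer normal at $y_{k+1}$ to the triangle with vertices $y_0$, $y_1$, $y_2$. Taking for $f$ the indicator function of this triangle, we obtain $\prox_f(-\nabla g(y_k))=y_{k+1}$.
\end{proof}

\begin{proposition}
Let $n\geq5$ be odd, $\eta:=\pi/(2n)$ and $\kappa:=\cos\eta-(1+\sqrt2)\sin\eta$. If some $T\in\T_{0,L}(\H)$ has a cycle of period $n$, then $L\geq1+\sin(\pi/n)$. If $\dim\H\geq4$, such a map exists as soon as
$$ L\geq\kappa^{-2}=1+\frac{(1+\sqrt2)\pi}{n}+O(n^{-2}). $$
\end{proposition}

\begin{proof}
The first statement follows from Proposition~\ref{proplower} and Example~\ref{exA2}, as in the proof of Corollary~\ref{corA2}. For the second one, note that $0<\kappa<1$ because $0<\eta<\pi/8$. Regard $\C^2$ as a real subspace of $\H$, and set
$$ \theta_1:=\pi-\frac\pi n,\qquad\theta_2:=\frac{2\pi}n,\qquad\rho_1:=1,\qquad\rho_2:=\Big(\frac{\sin\eta}{2\cos2\eta}\Big)^{1/2}. $$
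The sequence $y_k:=(\rho_1e^{\mathrm{i}k\theta_1},\rho_2e^{\mathrm{i}k\theta_2})$ has period $n$. Let $U$ be the diagonal isometry with entries $-\mathrm{i}e^{\mathrm{i}\theta_1/2}$ and $-\mathrm{i}e^{\mathrm{i}\theta_2/2}$, so that $y_{k+1}=-U^2y_k$. By \eqref{eqadm0}, the family $(y_k,Uy_k,0)_k$ is $(0,1/\kappa)$-admissible if, for all integers $j$,
$$ \sum_{l=1}^2\rho_l^2\Big(\Big(\sin\frac{\theta_l}2-\kappa\Big)(1-\cos j\theta_l)+\cos\frac{\theta_l}2\,\sin j\theta_l\Big)\geq0 . $$
Replacing $j$ by $j+n$ if necessary, we may assume that $j$ is even. With $s:=j\pi/n$, the sum equals
$$ (1-\cos s)\Big(\cos\eta-\kappa-\sin\eta\,\sin s-\sin\eta\,\frac{\kappa-\sin2\eta}{\cos2\eta}\,(1+\cos s)\Big). $$
It is nonnegative, because $\kappa-\sin2\eta\leq\cos2\eta$ and $1+\cos s+\sin s\leq1+\sqrt2$.

\medskip

By rescaling, $(y_k,Uy_k/\kappa,0)_k$ is $(0,\kappa^{-2})$-admissible and $(y_k/\kappa,Uy_k,0)_k$ is $(0,1)$-admissible. The isometry $-U$ turns the latter family into $(-Uy_k/\kappa,y_{k+1},0)_k$. Lemma~\ref{leminterp} then gives $g\in\F_{0,\kappa^{-2}}$ and $F\in\F_{0,1}$ with $\nabla F(-\nabla g(y_k))=y_{k+1}$ for all $k$.
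\end{proof}

\end{document}
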